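\documentclass[11pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},textwidth=400pt,heightrounded]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

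\title[Sampling Sets and Point Group Symmetry]{Spatiotemporal Sampling Sets for Convolution Operators with Point Group Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\bA$ be a circular convolution operator on $\ell^2(\Z_d^n)$ whose frequency response has the orbits of a finite group $W\subset GL_n(\Z)$ as its level sets. We ask how many sensors are needed to recover a signal evolving under $\bA$. Assume that all prime factors of $d$ are large in terms of $W$. Then at least $|W|$ sensors are needed. We show that $|W|+\delta$ suffice, where $\delta$ is the least codimension in $\Q^n$ of the span of the fixed vectors and one orbit. In particular, the minimum is $|W|$ for every irreducible $W$, with or without reflections. In two and three variables we find the minimum for every $W$: it is $|W|$ unless $W$ is generated by a half-turn or by the central inversion. The proofs rest on a structure theorem for vanishing minors. It also gives the sharp bound of $L+n-1$ sensors for an arbitrary convolution operator on $\Z_p^n$ with largest eigenvalue multiplicity $L\geq2$, when the prime $p$ is large in terms of $L$ and $n$, and the sharp exponent for counting low rank matrices over a finite rank subgroup of $\mathbb{C}^*$.
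\end{abstract}

\maketitle

\section{Introduction}

Let $I=\Z_d^n$ with $d\geq2$, and let $\bA\mathbf{f}=\mathbf{a}*\mathbf{f}$ be a circular convolution operator on $\ell^2(I)$. Its eigenvalues are the values of the frequency response $\hat{\mathbf{a}}$. Its largest eigenvalue multiplicity $M_{\bA}$ is therefore the size of the largest level set of $\hat{\mathbf{a}}$. We write $\be_x$ for the unit impulse at $x\in I$.

\begin{definition}
A set $\Omega\subset I$ is admissible for $\bA$ if there are integers $l_x\geq0$ for which
\begin{equation}\label{Y}
Y=\{\be_x,\bA\be_x,\dots,\bA^{l_x}\be_x : x\in\Omega\}
\end{equation}
is a frame for $\ell^2(I)$, that is, a spanning set.
\end{definition}

The points of $\Omega$ represent sensors. The frame property says that any initial state $\mathbf{f}$ can be recovered by reading $(\bA^*)^t\mathbf{f}$ at each $x\in\Omega$ for $t=0,\dots,l_x$. Every admissible set has at least $M_{\bA}$ points. Tang \cite{Tang} showed that this bound is always attained when $n=1$, and noted that it can fail to be attained when $n=2$. In several variables, a common source of multiple eigenvalues is a symmetry of the medium.

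\begin{definition}
A point group is a finite subgroup $W\neq\{\bI\}$ of $GL_n(\Z)$. The operator $\bA$ is $W$-symmetric if the level sets of $\hat{\mathbf{a}}$ are exactly the orbits $W\xi$, $\xi\in\Z_d^n$.
\end{definition}

The quadrantal, diagonal and octagonal symmetries studied in \cite{Tang} correspond to three point groups in the plane. All three are generated by reflections, and the determinants used there factor into Vandermonde determinants. It is natural to ask whether the reflections matter.

\begin{problem}\label{prob}
For which point groups $W$ do the $W$-symmetric operators have an admissible set of only $M_{\bA}$ sensors? How many more sensors can be necessary, and how small can the $l_x$ be?
\end{problem}

For example, we will see that in the plane, when $d$ has no small prime factor, rotational symmetry of order $3$, $4$ or $6$ requires exactly $3$, $4$ or $6$ sensors. Rotational symmetry of order $2$ requires $3$.

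\subsection{Contribution}
All $W$-symmetric operators on $\Z_d^n$ have the same admissible sets. Let $\sigma_d(W)$ be the least size of such a set. Put $V=\Q^n$, let $V^W$ be the subspace fixed by $W$, and define the \emph{defect} of $W$ by
\begin{equation}\label{defect}
\delta(W)=n-\max_{\xi\in V}\dim\big(V^W+\spn W\xi\big).
\end{equation}
Assuming that all prime factors of $d$ exceed a bound depending on $W$, we prove the following.
\begin{enumerate}
\item $M_{\bA}=|W|\leq\sigma_d(W)\leq|W|+\delta(W)$. Thus $\sigma_d(W)=|W|$ whenever $\delta(W)=0$, which includes every irreducible point group in every dimension. One configuration in $\Z^n$ serves all such $d$, and the $l_x$ can be chosen so that $Y$ is a basis for all $W$-symmetric operators at once.
\item There are $|W|$ sensors whose Fourier matrix is full spark on every orbit if and only if $\delta(W)=0$.
\item For $n=2,3$ we have $\sigma_d(W)=|W|$, except that a group generated by a half-turn needs $3$ sensors and $\{\pm\bI\}\subset GL_3(\Z)$ needs $4$.
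\end{enumerate}

The main tool, Lemma \ref{structure}, describes the linear spaces of exponents on which a matrix of exponentials loses rank. It has two further applications. Theorem \ref{arbitrary} shows that on $\Z_p^n$, for primes $p$ large in terms of $n$ and $M_{\bA}\geq2$, the largest possible gap between $M_{\bA}$ and the least number of sensors is exactly $n-1$. Corollary \ref{count} closes a gap between the upper and lower bounds of Manning, Ostafe and Shparlinski \cite{MOS} for low rank matrices over multiplicative groups.

\subsection{Related Work}
The framework of dynamical sampling was developed in \cite{ADK,ACMT}. See \cite{ACKM} for a survey and \cite{HNTX} for the convolutional case. Our starting point is the rank criterion of \cite{ACMT,Tang} together with the constructions in \cite[Theorem 3.5]{Tang}. In control theory, the effect of symmetry on the number of sensors is studied in \cite{DK}, and for grid Laplacians in \cite{NP}.

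The closest earlier result in higher dimensions comes from invariant theory. Steinberg \cite{St} proved that the group ring of a weight lattice is free over the invariants of the Weyl group $W$, with a basis of $|W|$ monomials. Since invariants are constant on orbits, the exponents of these monomials give an admissible set for every $d$. Freeness forces $W$ to be a reflection group \cite[Chapter 7]{Lo}, so this method cannot reach the other point groups. We know of no earlier general result for them.

Chebotar\"ev's theorem states that all minors of the Fourier matrix of $\Z_p$ are nonzero when $p$ is prime \cite{SL}. It is extended to prime powers in \cite{ACM}, and to Fourier transforms of symmetric functions on finite fields in \cite{GKK}. In our problem the signal has no symmetry. We pass from vanishing sums to linear conditions on exponents by a standard method \cite{Mann,La}. The new step is the analysis of these conditions for minors.

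\subsection{Preliminaries and Notation}
We write $[m]=\{1,\dots,m\}$ and $\omega_d=e^{-2\pi\mathrm{i}/d}$. For a set $\Lambda\subset\Z_d^n$ of frequencies and a set or list $\Omega$ of sensors, let
$$\bF_{\Lambda,\Omega}=\big(\omega_d^{\xi\cdot x}\big)_{\xi\in\Lambda,\ x\in\Omega}.$$
On a general finite abelian group the frequencies are the characters $\chi$, and the entries are $\overline{\chi(x)}$. A $K\times s$ matrix with $K\leq s$ is \emph{full spark} if any $K$ of its columns are independent.

Part (1) of the next proposition is \cite[Proposition 4.2]{Tang}. Part (2) is a form of a classical column selection in control theory \cite{Ka}. It reduces Problem \ref{prob} to the choice of $\Omega$.

\begin{proposition}\label{criterion}
Let $\bA$ be a convolution operator on a finite abelian group $I$, and let $\Omega=\{x_1,\dots,x_s\}$.
\begin{enumerate}
\item $\Omega$ is admissible if and only if $\rank\bF_{\Lambda,\Omega}=|\Lambda|$ for every level set $\Lambda$ of $\hat{\mathbf{a}}$.
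\item Suppose that $\Omega$ is admissible. Let $m_i$ be the number of level sets $\Lambda$ for which column $i$ of $\bF_{\Lambda,\Omega}$ is not in the span of the earlier columns. Then $\{\bA^t\be_{x_i}: i\in[s],\ 0\leq t<m_i\}$ is a basis for $\ell^2(I)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (2)]
The family has $\sum_\Lambda|\Lambda|=|I|$ members. Let $\mathbf{g}$ be orthogonal to it. Let $\lambda_\Lambda$ and $\Pi_\Lambda$ be the eigenvalue and spectral projection belonging to $\Lambda$, and put $c_{\Lambda,i}=\langle\Pi_\Lambda\be_{x_i},\mathbf{g}\rangle$. We show by induction on $i$ that all $c_{\Lambda,i}$ vanish. If $\Lambda$ is not counted by $m_i$, then $c_{\Lambda,i}$ is a combination of earlier coefficients and is zero. The other $m_i$ coefficients solve the Vandermonde system $\sum_\Lambda\lambda_\Lambda^tc_{\Lambda,i}=0$, $0\leq t<m_i$, so they are zero too. By (1), the vectors $\Pi_\Lambda\be_{x_i}$ span $\ell^2(I)$. Hence $\mathbf{g}=\mathbf{0}$.
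\end{proof}

Mann's theorem \cite{Mann} concerns a relation $\sum_{j=1}^kc_j\zeta_j=0$, where the $c_j$ are nonzero rationals and the $\zeta_j$ are roots of unity. It states that if no proper nonempty subsum vanishes, then the order of each $\zeta_j/\zeta_{j'}$ divides the product of the primes up to $k$.

\begin{lemma}\label{mann}
Suppose that two sums of $d$th roots of unity are equal, and that every prime factor of $d$ exceeds the total number of terms. Then the two sums have the same terms, up to order.
\end{lemma}

\begin{proof}
Split the difference of the sums into minimal vanishing subsums. By Mann's theorem the roots within one subsum coincide. Each subsum therefore consists of one term from each side.
\end{proof}

\subsection{Organization}
Section \ref{minors} proves the structure results for vanishing minors. Section \ref{several} applies them to point groups in any dimension, and Section \ref{low} treats two and three variables. Section \ref{general} considers other abelian groups and kernels without symmetry. Section \ref{conclusion} records what remains open.

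\section{Vanishing Minors}\label{minors}

A matrix with $K$ rows and nonzero entries can lose rank in the following simple way. Divide the rows into $N<K$ classes, and suppose that some set of columns become proportional when restricted to any one class. Then these columns span at most $N$ dimensions. Once one of them is known, the ratios within each class are known for all the others. The next lemma shows that rank deficiency on a linear space of exponents always forces such a dependence, although the classes may vary from column to column.

\begin{lemma}\label{structure}
Let $1\leq r<K\leq s$, let $c_{ji}$ be nonzero complex numbers, and put $\bM(E)=(c_{ji}e^{E_{ji}})$ for $E\in\R^{K\times s}$. Suppose that $\rank\bM(E)\leq r$ for all $E$ in a linear subspace $Z\subset\R^{K\times s}$. Then there exist
\begin{itemize}
\item an integer $N$ with $1\leq N\leq r$,
\item a set $T\subset[s]$ with $|T|=s-r+N-1$,
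\item for each $i\in T$, an equivalence relation $\sim_i$ on $[K]$ with at most $N$ classes,
\end{itemize}
such that every $D\in Z$ whose columns outside $T$ vanish satisfies $D_{ji}=D_{ki}$ for all $i\in T$ and $j\sim_ik$.
\end{lemma}

\begin{proof}
The conclusion passes to subspaces. We may therefore assume that $Z$ is maximal among the subspaces on which $\rank\bM\leq r$.

For $J\subset[s]$, let $\rho(J)$ be the largest rank of the columns of $\bM(E)$ indexed by $J$, as $E$ ranges over $Z$. Call $E\in Z$ \emph{generic} if it attains $\rho(J)$ for every $J$. Minors are analytic in $E$, so the generic points form a dense open subset of $Z$. The inequality $|J|-\rho(J)\geq s-r$ holds for $J=[s]$. Fix a minimal set $J$ for which it holds. Minimality gives
\begin{equation}\label{J}
\rho(J\setminus\{i\})=\rho(J)=|J|-s+r\qquad(i\in J).
\end{equation}
Let $\cV(E)$ be the span of the columns of $\bM(E)$ indexed by $J$.

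We first move one column at a time. For $i\in J$, let $U_i$ be the space of $u\in\R^K$ such that $Z$ contains the matrix with $u$ in column $i$ and zeros elsewhere. Write $j\sim_ik$ if $u_j=u_k$ for all $u\in U_i$, and let $N_i$ be the number of classes. Put
$$\cV_i(E)=\spn_{\mathbb{C}}\big\{(c_{ji}e^{E_{ji}+u_j})_{j\in[K]}:u\in U_i\big\}.$$
The functions $u\mapsto e^{u_j}$ belonging to different classes are linearly independent on $U_i$. Hence the restrictions of column $i$ of $\bM(E)$ to the $N_i$ classes form a basis of $\cV_i(E)$.

If $E$ is generic, then $\cV_i(E)\subset\cV(E)$. Indeed, adding $u\in U_i$ to column $i$ of $E$ keeps us in $Z$ and does not change the columns in $J\setminus\{i\}$. By \eqref{J}, those columns already span $\cV(E)$ and have the largest possible rank $\rho(J)$. So the new column lies in $\cV(E)$.

Choose $i_0\in J$ for which $N=N_{i_0}$ is largest. Then $1\leq N\leq\rho(J)\leq r$. At a generic point $E^0$, complete the above basis of $\cV_{i_0}(E^0)$ to a basis of $\cV(E^0)$ with $\rho(J)-N$ columns indexed by $J\setminus\{i_0\}$. Let $S$ consist of $i_0$ and the indices of these columns. The same vectors remain independent on an open neighborhood $O\subset Z$ of $E^0$ consisting of generic points, so they remain a basis of $\cV(E)$ there. Thus, for $E\in O$, \emph{the space $\cV(E)$ depends only on the columns of $E$ indexed by $S$}. Put $T=J\setminus S$. By \eqref{J},
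$$|T|=|J|-(1+\rho(J)-N)=s-r+N-1.$$

Now let $D\in Z$ vanish outside the columns in $T$, and fix $i\in T$. Let $D^{(i)}$ agree with $D$ in column $i$ and vanish elsewhere. If $E$ and $E+tD$ both lie in $O$, then $\cV(E+tD)=\cV(E)$. In particular, column $i$ of $\bM(E+tD)$ lies in $\cV(E)$. All columns of $\bM(E+tD^{(i)})$ indexed by $J$ therefore lie in $\cV(E)$, and
$$\rank\bM(E+tD^{(i)})\leq\rho(J)+s-|J|=r.$$
This holds on a nonempty open set of pairs $(E,t)\in Z\times\R$, and by analyticity it holds for all pairs. Since $Z$ is maximal, $D^{(i)}\in Z$. Column $i$ of $D$ thus belongs to $U_i$, and so it is constant on the classes of $\sim_i$.
\end{proof}

We now transfer the case $r=K-1$ to roots of unity.

\begin{proposition}\label{systems}
Let $2\leq K\leq s$. There are a positive integer $q=q(K,s)$ and a finite list of linear systems in the entries of a $K\times s$ matrix $E$ with the following properties.
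\begin{enumerate}
\item Each system has the form
\begin{equation}\label{sys}
q(E_{ji}-E_{ki})=\phi_{ijk}(E)\qquad(i\in T,\ j\sim_ik).
\end{equation}
Here $|T|=s-K+N$ for some $1\leq N<K$, and each $\sim_i$ has at most $N$ classes. Each $\phi_{ijk}$ is an integer linear form in the entries of the columns outside $T$, and it vanishes when all rows of $E$ are equal.
\item If $\gcd(d,q)=1$, $\Theta\in\Z_d^{K\times s}$ and $\rank(\omega_d^{\Theta_{ji}})<K$, then $\Theta$ satisfies one of the systems modulo $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
For an injection $\pi:[K]\to[s]$, put $\ell_\pi(E)=\sum_jE_{j,\pi(j)}$. Let $\mathcal{L}$ be the finite set of forms $\ell_\pi-\ell_\tau$, where $\pi$ and $\tau$ have the same image. Call $\cR\subset\mathcal{L}$ \emph{singular} if $\rank(e^{E_{ji}})<K$ on the real zero space of $\cR$.

For each singular $\cR$, apply Lemma \ref{structure} to its zero space, with $r=K-1$ and $c_{ji}=1$. If $i\in T$ and $j\sim_ik$, then $E_{ji}-E_{ki}$ vanishes wherever the forms in $\cR$ and the entries outside the columns in $T$ vanish. It is therefore a linear combination of these forms and entries, and the coefficients can be taken rational. Let $q$ be a common multiple of all the resulting denominators and of all primes up to $K!$. We obtain integer forms $\phi_{ijk}$ in the columns outside $T$ such that
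\begin{equation}\label{span}
q(E_{ji}-E_{ki})-\phi_{ijk}(E)\in\spn_{\Z}\cR .
\end{equation}
Every form in $\mathcal{L}$ vanishes on matrices with equal rows, so $\phi_{ijk}$ does too. This gives (1), with one system for each singular $\cR$.

For (2), let $\cR$ consist of the forms in $\mathcal{L}$ that vanish at $\Theta$ modulo $d$. Each $K\times K$ minor of $(\omega_d^{\Theta_{ji}})$ is a vanishing signed sum of $K!$ roots of unity. By Lemma \ref{mann}, its positive and negative terms can be matched in pairs $\pi,\tau$ with $\ell_\pi-\ell_\tau\in\cR$. The same pairs cancel in the corresponding minor of $(e^{E_{ji}})$ whenever $E$ is a real zero of $\cR$. Hence $\cR$ is singular, and \eqref{span} shows that $\Theta$ satisfies its system.
\end{proof}

The same lemma applies to other multiplicative groups. The following consequence is not needed later.

\begin{corollary}\label{count}
Let $1\leq r<K\leq s$, and let $\mathcal{S}$ be a finite subset of a finite rank subgroup $\Gamma\subset\mathbb{C}^*$. The number of $K\times s$ matrices of rank at most $r$ with entries in $\mathcal{S}$ is at most $C|\mathcal{S}|^{sr+K-r}$, where $C$ depends only on $s$ and the rank of $\Gamma$.
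\end{corollary}

The exponent is attained when $\mathcal{S}$ is a geometric progression \cite[Section 2.1]{MOS}. For matrices of rank $r$, the upper bound is proved in \cite[Theorem 2.1]{MOS} under the restriction $2K\leq s+r$. For singular $K\times K$ matrices, the corollary replaces the exponent $K^2-\lceil K/2\rceil$ of \cite[Theorem 2.2]{MOS} by the sharp value $K^2-K+1$.

\begin{proof}
By \cite[Theorem 1.1]{ESS}, the number of solutions in $\Gamma^m$ of an equation $\pm y_1\pm\dots\pm y_m=1$ with no vanishing subsum is bounded in terms of $m$ and the rank of $\Gamma$. For each matrix to be counted, split every minor of order $r+1$ into minimal vanishing subsums. Record the splitting and the ratios of the terms within each subsum. This divides the matrices into a bounded number of classes.

Fix a class and a member $(c_{ji})$ of it. Each recorded ratio is, up to sign, a Laurent monomial in the entries. Let $\cR$ be the set of exponent vectors of these monomials, viewed as linear forms, and let $Z$ be its real zero space. For $E\in Z$ every subsum still vanishes at $(c_{ji}e^{E_{ji}})$, so Lemma \ref{structure} applies. The matrices supported on the columns in $T$ form a space of dimension $K|T|$, which meets $Z$ in dimension at most $N|T|$. Therefore
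$$\operatorname{codim}Z\geq(K-N)(s-r+N-1)\geq(K-r)(s-1).$$
For the last inequality, the middle expression is concave in $N$. It equals the right side at $N=r$ and exceeds it by $(r-1)(s-K)$ at $N=1$. Thus $\dim Z\leq sr+K-r$.

Choose $\dim Z$ entries that form a coordinate system on $Z$. A bounded positive multiple of any other coordinate is an integer combination of these coordinates and the forms in $\cR$. Within the class, the chosen entries therefore determine a bounded power of every other entry. The class has $O(|\mathcal{S}|^{\dim Z})$ members.
\end{proof}

\section{Several Variable Case $I=\Z_d^n$}\label{several}

Fix a point group $W$, and write $\delta=\delta(W)$ and $n_0=\dim V^W$. We have $V=V^W\oplus V'$, where $V'$ is the kernel of averaging over $W$. The span of the vectors $w\xi-\xi$ is the submodule generated by the component of $\xi$ in $V'$. In particular, $\delta=0$ means that $V'$ is spanned by one orbit. This holds if the irreducible constituents of $V'$ over $\Q$ are pairwise nonisomorphic, since any vector with a nonzero component in each constituent then generates $V'$.

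The matrix $B=\sum_ww^Tw$ is invertible and satisfies $w^TB=Bw^{-1}$. So \eqref{defect} can also be written as
\begin{equation}\label{defect2}
\max_{x\in\Z^n}\dim\spn\{w^Tx-x:w\in W\}=n-n_0-\delta .
\end{equation}

The constructions in \cite{Tang} require certain differences of sensor coordinates to be coprime to $d$. Our main theorem gives a condition of this kind for every point group.

\begin{theorem}\label{main}
Let $s\geq|W|+\delta$. There is a nonzero polynomial $P$ with integer coefficients in $ns$ variables, depending only on $W$ and $s$, with the following property. Suppose that $d\geq2$ and $x_1,\dots,x_s\in\Z^n$ satisfy
$$\gcd\big(P(x_1,\dots,x_s),d\big)=1.$$
Then the $x_i$ reduce to a set $\Omega$ of $s$ distinct points of $\Z_d^n$. For every orbit $\Lambda\subset\Z_d^n$, any $|\Lambda|+\delta$ columns of $\bF_{\Lambda,\Omega}$ have rank $|\Lambda|$. In particular, $\Omega$ is admissible for every $W$-symmetric operator.
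\end{theorem}

\begin{proof}
An orbit with one element imposes no condition. For the others, fix a subgroup $H\subset W$ of index $K\geq2$, with left coset representatives $w_1,\dots,w_K$. Put $t=K+\delta$, and fix one of the systems of Proposition \ref{systems} for $K\times t$ matrices. Number the columns so that $T=[m]$, where $m=N+\delta$.

Regard $x_1,\dots,x_t$ as vectors of indeterminates, and let $\KK=\Q(x_1,\dots,x_t)$. Substitute $E_{ji}=(w_j\xi)\cdot x_i$ in \eqref{sys}, and require that $H$ fix $\xi$. This gives a homogeneous linear system for $\xi\in\KK^n$:
\begin{equation}\label{xisys}
\begin{aligned}
h\xi&=\xi&&(h\in H),\\
q\,(w_j\xi-w_k\xi)\cdot x_i&=\phi_{ijk}(E)&&(i\in[m],\ j\sim_ik).
\end{aligned}
\end{equation}
The right sides do not involve $x_1,\dots,x_m$. We claim that \emph{there are $j\neq k$ such that every solution of \eqref{xisys} satisfies $w_j\xi=w_k\xi$}.

Let $X_0\subset\KK^n$ be the fixed space of $H$. For $i\in[m]$, let $X_i\subset X_0$ be cut out by the equations belonging to the columns $1,\dots,i$. These equations have coefficients in
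$$\KK_i=\Q(x_1,\dots,x_i,x_{m+1},\dots,x_t),$$
so $X_i$ has a basis in $\KK_i^n$. Each $X_i$ contains $V^W$, because a fixed vector $\xi$ produces a matrix $E$ with equal rows.

We first show that
\begin{equation}\label{first}
\dim X_1\leq n_0+\delta+N-1 .
\end{equation}
Consider the forms $(w_j\xi-w_k\xi)\cdot x_1$ on $X_0$. If they vanish for all pairs $j,k$, then $\xi\cdot(w^Tx_1-x_1)=0$ for all $w\in W$. By \eqref{defect2}, their common kernel thus has dimension at most $n_0+\delta$. Keeping only the pairs with $j\sim_1k$ raises this dimension by at most $N-1$, since $N-1$ further pairs suffice to connect the classes. Let $\mathbf{G}$ be the matrix of the retained forms in a rational basis of $X_0$. Its entries are homogeneous linear forms in $x_1$. The equations defining $X_1$ have matrix $q\mathbf{G}-\mathbf{G}'$, where $\mathbf{G}'$ does not involve $x_1$. Any nonzero minor of $q\mathbf{G}$ is the part of highest degree in $x_1$ of the corresponding minor of $q\mathbf{G}-\mathbf{G}'$. Hence $\rank(q\mathbf{G}-\mathbf{G}')\geq\rank\mathbf{G}$, and \eqref{first} follows.

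If every inclusion in $X_1\supset\dots\supset X_m$ is strict, then \eqref{first} gives $\dim X_m\leq n_0$. All solutions are then fixed by $W$, and the claim holds. Otherwise $X_{i+1}=X_i$ for some $1\leq i<m$. Since $N<K$, there are $j\neq k$ with $j\sim_{i+1}k$. For $\xi\in X_i\cap\KK_i^n$, the corresponding equation gives
$$q\,(w_j\xi-w_k\xi)\cdot x_{i+1}\in\KK_i .$$
The coordinates of $x_{i+1}$ are algebraically independent over $\KK_i$, so $w_j\xi=w_k\xi$. Such vectors span $X_i$, and the claim is proved.

By the claim, each coordinate of $(w_j-w_k)\xi$, viewed as a linear form in $\xi$, is a $\KK$-linear combination of the equations \eqref{xisys}. Clearing denominators, we find a nonzero $P_0\in\Z[x_1,\dots,x_t]$ such that each coordinate of
\begin{equation}\label{cert}
P_0(x_1,\dots,x_t)\,(w_j-w_k)\xi
\end{equation}
is a combination of these equations with coefficients in $\Z[x_1,\dots,x_t]$.

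Let $P$ be the product of the polynomials $qP_0$ over all $H$, all systems, and all ordered choices of $t$ of the $s$ sensors. Include as further factors the pairwise differences of the first coordinates of the sensors, which makes the sensors distinct modulo $d$.

Suppose now that $\gcd(P(x_1,\dots,x_s),d)=1$. Let $\xi\in\Z_d^n$ have stabilizer $H$, of index $K\geq2$, and suppose that some $K+\delta$ columns of $\bF_{W\xi,\Omega}$ have rank less than $K$. By Proposition \ref{systems}, $\xi$ solves one of the systems \eqref{xisys} modulo $d$. Then \eqref{cert} vanishes modulo $d$. As the value of $P_0$ is a unit modulo $d$, we get $w_j\xi=w_k\xi$. This is impossible, since $w_j$ and $w_k$ lie in different cosets of the stabilizer.
\end{proof}

Any integer configuration off the hypersurface $P=0$ thus works for all $d$ coprime to one fixed integer. For prime $d=p$, the Schwartz--Zippel bound shows that a uniformly random configuration works with probability $1-O_{W,s}(1/p)$.

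\begin{corollary}\label{bounds}
There is a number $p_0(W)$ such that the following holds if all prime factors of $d$ exceed $p_0(W)$.
\begin{enumerate}
\item Every $W$-symmetric operator has $M_{\bA}=|W|$, and
$$\max\Big\{|W|,\ 1+\max_{w\in W}\rank(w-\bI)\Big\}\leq\sigma_d(W)\leq|W|+\delta .$$
\item The upper bound is attained if $\delta=0$ or if $|W|$ is prime. In all cases, $\sigma_d(W)\geq(|W|+\delta)/3$.
\item There are a set $\Omega$ of $\sigma_d(W)$ sensors and integers $l_x$ such that $Y$ is a basis for $\ell^2(\Z_d^n)$ for every $W$-symmetric operator.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The upper bound follows from Theorem \ref{main}, applied to any integer point at which $P\neq0$. Some vector of $\Z^n$ has trivial stabilizer. It keeps this property modulo $d$ if $p_0$ is large, so $M_{\bA}=|W|$.

Let $p$ be a prime factor of $d$. For large $p_0$, each $w-\bI$ has the same rank modulo $p$ as over $\Q$. Suppose that there are $s\leq\rank(w-\bI)$ sensors. Then some nonzero vector $(w-\bI)\xi\in\Z_p^n$ is orthogonal to the $s-1$ differences $x_i-x_1$. The frequencies $(d/p)\xi$ and $(d/p)w\xi$ are distinct, lie in one orbit, and give proportional rows. So the sensors are not admissible.

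(2) The case $\delta=0$ is immediate. If $|W|$ is prime, then $V'$ is a vector space over the cyclotomic field of degree $|W|-1$. Hence $\delta=\dim V'-|W|+1$, while $\rank(w-\bI)=\dim V'$ for $w\neq\bI$. The two bounds in (1) then agree. In general, $\operatorname{tr}(\bI-w)$ has average $n-n_0\geq\delta$ over $W$, and $\operatorname{tr}(\bI-w)\leq2\rank(\bI-w)$. Thus $2\sigma_d(W)\geq\delta$, and we add $\sigma_d(W)\geq|W|$.

(3) Apply Proposition \ref{criterion}(2) to a smallest admissible set. The numbers $m_i$ depend only on the level sets, and they are positive by minimality. Take $l_{x_i}=m_i-1$.
\end{proof}

On $\Z_p$, Chebotar\"ev's theorem says that any $K$ sensors suffice for an eigenspace of dimension $K$. The defect decides whether a set of sensors in several variables can have this property on all orbits.

\begin{theorem}\label{spark}
Let $s\geq|W|$, and let all prime factors of $d$ be sufficiently large in terms of $W$ and $s$. The following are equivalent.
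\begin{enumerate}
\item $\delta(W)=0$.
\item There is a set $\Omega\subset\Z_d^n$ of size $s$ such that $\bF_{\Lambda,\Omega}$ is full spark for every orbit $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{main} shows that (1) implies (2). Suppose that $\delta>0$. Let $y\in\Z^n$ represent the difference of two sensors, and let $p$ be a prime factor of $d$. By \eqref{defect2}, the space
$$\{\xi\in\Z_p^n:\ \xi\cdot(w^Ty-y)=0\text{ for all }w\in W\}$$
has dimension at least $n_0+\delta$. For large $p$ the fixed space of $W$ in $\Z_p^n$ has dimension $n_0$, so the displayed space contains a vector $\xi$ that is not fixed. The orbit of $(d/p)\xi$ has at least two elements, and the two sensors give proportional columns on it. Hence (2) fails.
\end{proof}

\section{Two and Three Variable Cases}\label{low}

In two and three variables, Corollary \ref{bounds} leaves only one type of group undecided. We treat it by an explicit construction.

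\begin{proposition}\label{twom}
Let $W=\{\operatorname{diag}(\epsilon,\epsilon,\epsilon'):\epsilon,\epsilon'=\pm1\}$, and let $d$ be odd. Then $\sigma_d(W)=4$ if and only if $3\nmid d$. In that case
$$\Omega=\{(0,0,0),(1,0,1),(1,1,2),(0,1,3)\}$$
is admissible.
\end{proposition}

\begin{proof}
Suppose that $3\nmid d$. For $\xi\in\Z_d^3$, put $u=\omega_d^{2\xi_1}$, $v=\omega_d^{2\xi_2}$ and $z=\omega_d^{2\xi_3}$. Divide each column of $\bF_{W\xi,\Omega}$ by its entry in the row $-\xi$. Allowing repetitions, the rows become those of
$$\begin{bmatrix}1&1&1&1\\1&u&uv&v\\1&z&z^2&z^3\\1&uz&uvz^2&vz^3\end{bmatrix}.$$
If the orbit has two elements, one row is constant and another is not, so the rank is $2$. The orbit has four elements exactly when $z\neq1$ and $(u,v)\neq(1,1)$. The determinant is
$$uvz^2(z-1)^2\Big(|1-u|^2(1+z+\bar z)+|1-v|^2\Big).$$
For such an orbit, $z$ has order $m\geq5$. Some automorphism of $\Q(\omega_d)$ sends $z$ to $e^{2\pi\mathrm{i}/m}$, and it commutes with complex conjugation. Since $1+2\cos(2\pi/m)>0$, it sends the last factor to a positive number. The determinant is therefore nonzero.

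Suppose that $3\mid d$. Among any four sensors, two have a difference $y$ with $y_3\equiv0\pmod3$. Choose a nonzero $(\eta_1,\eta_2)\in\Z_3^2$ orthogonal to $(y_1,y_2)$. The two sensors give equal columns on the orbit of $(d/3)(\eta_1,\eta_2,1)$, which has four elements.
\end{proof}

By a \emph{half-turn} we mean an element of order two whose eigenvalue $-1$ has multiplicity two.

\begin{theorem}\label{table}
Let $n\in\{2,3\}$, let $W\subset GL_n(\Z)$ be a point group, and let all prime factors of $d$ be sufficiently large in terms of $W$. Then
$$\sigma_d(W)=\begin{cases}3&\text{if $W$ is generated by one half-turn},\\4&\text{if $n=3$ and $W=\{\pm\bI\}$},\\|W|&\text{otherwise}.\end{cases}$$
\end{theorem}

\begin{proof}
If $V'$ has no repeated irreducible constituent, then $\delta=0$ and $\sigma_d(W)=|W|$. Otherwise, since $n\leq3$, some nontrivial character $\chi:W\to\{\pm1\}$ occurs at least twice. Thus $V\cong\chi\oplus\chi$, or $V\cong\chi\oplus\chi\oplus\psi$ for a character $\psi:W\to\{\pm1\}$.

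If $n=2$, or if $\psi$ is trivial or equal to $\chi$, then $|W|=2$. Corollary \ref{bounds}(2) gives $\sigma_d(W)=1+\dim V'$, and these are the two exceptions. In the remaining case, $W$ is conjugate over $\Q$ to the group of Proposition \ref{twom}. An integer conjugating matrix is invertible modulo $d$ when $d$ is coprime to its determinant. Hence $\sigma_d(W)=4=|W|$.
\end{proof}

For small groups, the exceptional primes can be found by hand. We do this for four-fold rotational symmetry.

\begin{proposition}\label{four}
Let $W$ be generated by $R(\alpha,\beta)=(-\beta,\alpha)$, and let $\gcd(d,210)=1$. Then $\Omega=\{\pm(1,0),\pm(1,1)\}$ is admissible for every $W$-symmetric operator on $\Z_d^2$.
\end{proposition}

\begin{proof}
The orbit of $(\alpha,\beta)\neq(0,0)$ is $\{\pm(\alpha,\beta),\pm(-\beta,\alpha)\}$. Take sums and differences of opposite rows and of opposite columns. This splits the $4\times4$ matrix into a cosine block and a sine block. With $c(\gamma)=\omega_d^\gamma+\omega_d^{-\gamma}$, their determinants are nonzero constant multiples of
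$$c(\beta)-c(\alpha+2\beta)\pm\big(c(2\alpha-\beta)-c(\alpha)\big).$$
Suppose that one of these vanishes. By Lemma \ref{mann}, the residues $\alpha$, $\beta$, $2\alpha-\beta$, $\alpha+2\beta$ split into two pairs, the members of each pair being equal up to sign. The three splittings and four choices of signs give twelve $2\times2$ linear systems for $(\alpha,\beta)$. Their determinants have absolute value $2$, $4$, $8$ or $10$. Hence $(\alpha,\beta)=(0,0)$, a contradiction.
\end{proof}

\begin{remark}
This result depends on the frequencies being rational. For any four sensors and $\theta\in\R^2$, let $\Delta(\theta)=\det(e^{\mathrm{i}(R^j\theta)\cdot x_k})_{j,k\in[4]}$. Complex conjugation permutes the rows evenly, so $\Delta$ is real. Replacing $\theta$ by $R\theta$ permutes them cyclically, so $\Delta(R\theta)=-\Delta(\theta)$. Thus $\Delta$ has a zero on every circle about the origin. In contrast with quadrantal symmetry, no four sensors work for all real frequencies.
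\end{remark}

\begin{remark}
For diagonal symmetry, the collinear sets in \cite[Theorem 3.5(3)]{Tang} need to be replaced. Sensors on the first axis cannot distinguish the frequencies $(0,1)$ and $(0,-1)$, which lie in one orbit, and similarly for the second axis. The number four is nevertheless correct for every odd $d$. The substitution $(\xi_1+\xi_2,\xi_1-\xi_2)$ turns diagonal symmetry into quadrantal symmetry, so $\{(0,0),(1,1),(1,-1),(2,0)\}$ is admissible by \cite[Theorem 3.5(2)]{Tang}.
\end{remark}

\section{General Case}\label{general}

A finite abelian group can have symmetries that do not come from a lattice of the same rank. For example, $\Z_p^2$ has automorphisms of order five when $p\equiv\pm1\pmod5$. Theorem \ref{spark} extends to these, with a bound on the primes that depends only on $s$ and the abstract group $W$.

\begin{theorem}\label{abelian}
Let $W$ be a nontrivial finite group and $s\geq|W|$. Let $W$ act faithfully by automorphisms on a finite abelian group $I$, and let all prime factors of $|I|$ be sufficiently large in terms of $W$ and $s$. The following are equivalent.
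\begin{enumerate}
\item $I$ is generated by the fixed subgroup $I^W$ and one orbit.
\item There is a set $\Omega\subset I$ of size $s$ such that $\bF_{\Lambda,\Omega}$ is full spark for every orbit $\Lambda$ of characters.
\end{enumerate}
If these hold and the level sets of $\hat{\mathbf{a}}$ are the orbits, then any $M_{\bA}$ points of such a set $\Omega$ are admissible for $\bA$.
\end{theorem}

\begin{proof}
We may assume that $\gcd(|I|,|W|)=1$. Then $I=I^W\oplus I'$, where $I'$ is the kernel of averaging over $W$.

Assume (1). Then $I'$ is generated by the orbit of some $y$. Let $d$ be the exponent of $I$, and let $W$ act on $\Z^{|W|}$ by the regular representation, which has defect zero. The map $\varphi(x)=\sum_wx_w\,wy$ is an equivariant surjection from $\Z_d^{|W|}$ onto $I'$. Characters in one orbit agree on $I^W$, so they are distinguished by their restrictions to $I'$. Composition with $\varphi$ therefore maps each orbit of characters of $I$ bijectively onto an orbit of characters of $\Z_d^{|W|}$.

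Take $x_1,\dots,x_s$ from Theorem \ref{spark} for the regular representation. The points $\varphi(x_i)$ give the same matrices as the $x_i$ do on the corresponding orbits, and these are full spark. The points are distinct, because some orbit has at least two elements. This proves (2).

Assume that (1) fails, and let $y$ be the difference of two sensors. Some nontrivial character $\chi$ is trivial on $I^W$ and on $Wy$. Invariant characters are trivial on $I'$, so $\chi$ is not invariant. The two sensors give equal columns on the orbit of $\chi$, and (2) fails.

The last assertion follows from Proposition \ref{criterion}.
\end{proof}

We finally drop the symmetry assumption. For an arbitrary set of frequencies, Proposition \ref{systems} bounds the probability of rank deficiency in terms of the affine dimension of the set.

\begin{proposition}\label{probability}
Let $p$ be prime and $2\leq K\leq s$. Let $\Lambda\subset\Z_p^n$ have $K$ elements and an affine span of dimension $\nu$. If $\Omega=(x_1,\dots,x_s)$ consists of independent uniform points of $\Z_p^n$, then
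$$\mathbb{P}\big(\rank\bF_{\Lambda,\Omega}<K\big)\leq C(s)\,p^{-(s-K+\nu)}.$$
When $s=K$, this probability is also at least $p^{-\nu}$.
\end{proposition}

\begin{proof}
Since $\nu<K$, the primes dividing $q(K,s)$ can be absorbed in the constant. For the other primes, write $\Lambda=\{\xi_1,\dots,\xi_K\}$. It suffices to bound the probability that $E_{ji}=\xi_j\cdot x_i$ satisfies a given system \eqref{sys}.

Condition on the sensors outside $T$. For $i\in T$, the system either has no solution $x_i$ or confines $x_i$ to an affine subspace of codimension
$$\dim\spn\{\xi_j-\xi_k:j\sim_ik\}\geq\max\{1,\nu-N+1\}.$$
These events are conditionally independent. Using $ab\geq a+b-1$ for $a,b\geq1$, their total codimension is at least
$$(s-K+N)\max\{1,\nu-N+1\}\geq s-K+\nu .$$
This gives the upper bound. For the lower bound, $x_1-x_2$ is orthogonal to all $\xi_j-\xi_k$ with probability $p^{-\nu}$, and then two columns are proportional.
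\end{proof}

\begin{theorem}\label{arbitrary}
Let $L\geq2$, and let $p$ be a prime that is sufficiently large in terms of $L$ and $n$.
\begin{enumerate}
\item Every convolution operator on $\Z_p^n$ with $M_{\bA}=L$ has an admissible set of $L+n-1$ sensors.
\item Some convolution operator on $\Z_p^n$ with $M_{\bA}=L$ has no smaller admissible set.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Choose $s=L+n-1$ independent uniform sensors. There are at most $p^n$ level sets, and those with one element impose no condition. By Proposition \ref{probability}, a level set of affine dimension at least two fails the rank condition with probability $O(p^{-n-1})$.

Now consider the level sets lying on lines with a given direction $\eta$. By Chebotar\"ev's theorem, all of them satisfy the rank condition if the numbers $\eta\cdot x_i$ take at least $L$ values. This fails with probability $O(p^{L-1-s})=O(p^{-n})$, and there are at most $2p^{n-1}$ directions. The total probability of failure is therefore $O_{L,n}(1/p)$, which is less than one for large $p$.

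(2) Choose a nonzero vector $\eta$ on each line through the origin. For $p>L$, the sets $\{\eta,2\eta,\dots,L\eta\}$ are disjoint and have $L$ elements. Choose a kernel whose level sets are these sets and the remaining single points. Given $L+n-2$ sensors, some $\eta$ is orthogonal to the differences of the first $n$ of them. Then $\eta\cdot x$ takes at most $L-1$ values on the sensors, and the corresponding matrix has rank less than $L$.
\end{proof}

\section{Concluding Remarks}\label{conclusion}

When $d$ has no small prime factor, reflections are not needed for the multiplicity bound to be attained. It is enough that the fixed vectors and one orbit span $\Q^n$, and this condition is also necessary for the full spark property on all orbits.

Three questions remain. First, for groups of positive defect and composite order in four or more variables, we have determined $\sigma_d(W)$ in general only within a factor of three. Proposition \ref{twom} shows that $|W|+\delta(W)$ need not be the exact value. Second, the bound $p_0(W)$ can be computed from the proofs, but it is very large. Proposition \ref{twom} also shows that a prime not dividing $|W|$ can change $\sigma_d(W)$, and it would be useful to know which primes do so. Third, our results concern exact recovery. The remark after Proposition \ref{four} suggests that the frame bounds of minimal sets for rotational symmetry depend on Diophantine properties of $d$, and we have not estimated them.

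\end{document}
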